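# Critical Network Sizes for the Exactness of Quadratic Guaranteed-Performance Consensus Criteria with Switching Undirected Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed-performance consensus of linear agents over switching undirected graphs is usually certified by a matrix inequality built on one quadratic Lyapunov function. This paper studies the network sizes at which that criterion can be improved. The gain is given, the edge weights are nonnegative reals, switching may be arbitrarily fast, and the nonzero Laplacian eigenvalues range over an interval with endpoint ratio $\kappa$. First, the criterion is necessary for all networks of $N$ single-input agents if and only if $\kappa\le\cot^2(\pi/2N)$. Then, for multi-input agents of fixed order $d\ge2$, the size at which it becomes necessary is shown to have order $\kappa^{(d-1)/2}$. Furthermore, when the weights have no upper bound, as with adaptive protocols, the connectivity demanded by the Riccati inequality can be arbitrarily excessive at every fixed $N$. Finally, two examples illustrate the thresholds.

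## I. Introduction

Consensus underlies formation control, synchronization and distributed computation. In guaranteed-performance consensus, the agents must agree while a quadratic index of their differences stays below a bound. Criteria of the dimension of one agent are especially useful, because they apply to networks of every size.

Xi, Fan, Liu and Zheng [2] gave such a criterion for switching topologies in terms of the extreme nonzero Laplacian eigenvalues. Li, Liu, Ren and Xie [3] used adaptive weights to avoid this spectral information. Xi, Wang, Liu and Wang [1] combined adaptive weights with an all-pairs index and a Riccati inequality containing a translation factor $\gamma$. They remarked that the Riccati approach may be conservative, but did not determine when it is.

Earlier results point in both directions. Stable switched systems need not have a common quadratic Lyapunov function [4], and the same holds for nonsymmetric consensus iterations [5]. On the other hand, scaled quadratic tests are exact against time-varying operator uncertainty [6], including self-adjoint uncertainty [7]. A Laplacian is much more restricted than such an operator: it is memoryless, has size $N$, and has nonnegative edge weights. In the related worst-case analysis of Colla and Hendrickx [8], nonnegativity is relaxed. Three questions therefore arise: (i) at which sizes is the quadratic criterion exact for single-input agents; (ii) how does the answer change with several inputs; (iii) what happens when the weights are unbounded?

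Compared with these works, this paper has three new features. Firstly, it finds the exact threshold $\kappa\le\cot^2(\pi/2N)$ for single-input agents of arbitrary order, where $\kappa$ is the permitted eigenvalue ratio. Secondly, it gives upper and lower bounds of matching order $\kappa^{(d-1)/2}$ for multi-input agents of fixed order $d$. Thirdly, it shows that no finite size makes the Riccati inequality exact for unbounded weights. All three results concern a given gain, weighted undirected graphs and no prescribed dwell time. Every lower bound is attained by a gain of the form proposed in [1].

Two classical ideas enter the proofs. The lower bounds for bounded weights adapt the extreme-point argument of Dmitriev and Dynkin [9] for eigenvalues of stochastic matrices. The upper bounds convert a dual certificate into a trajectory, in the spirit of [6], [7].

Section II states the problem. Section III determines the critical sizes, and Section IV treats unbounded and adaptive weights. Section V gives examples, and Section VI concludes.

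*Notations:* $\mathbf 1$ is the all-ones vector and $L_N=I_N-\mathbf 1\mathbf 1^T/N$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Inequalities between symmetric matrices are in the semidefinite order. The vectors $e_i$ form the standard basis, and $\mathrm j=\sqrt{-1}$.

## II. Problem description

### A. Modeling the switching topologies

Fix $N\ge2$ and $0<\alpha<\beta$, and put
$$\kappa=\beta/\alpha,\qquad \bar\ell=(\alpha+\beta)/2,\qquad h=(\beta-\alpha)/2 .$$
Let $\mathcal L$ be the set of Laplacians $L$ of graphs on $N$ nodes with weights $w_{ik}=w_{ki}\ge0$ such that $\alpha L_N\le L\le\beta L_N$. This set is compact and convex, and its graphs are connected.

A *switching signal* is a piecewise constant map $L(t)\in\mathcal L$ with finitely many values and a positive dwell time. The values and the dwell time may depend on the signal.

### B. Describing the exactness problem

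The agents and the protocol are
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_k w_{ik}(t)(x_k-x_i),\tag{1}$$
with $x_i\in\mathbb R^d$ and $u_i\in\mathbb R^p$. Let $X\in\mathbb R^{N\times d}$ have rows $(x_i-\bar x)^T$, where $\bar x$ is the average state. Then $\mathbf 1^TX=0$ and
$$\dot X=XA^T-L(t)X(BK)^T.\tag{2}$$
For $Q>0$, the index of [1] is
$$J_x=\frac1N\sum_{i,k}\int_0^\infty(x_k-x_i)^TQ(x_k-x_i)\,dt=2\int_0^\infty\operatorname{tr}(XQX^T)\,dt .$$

**Definition 1.** System (1) achieves *guaranteed-performance consensus* if, for each initial state, there is a finite $J^*$ such that $X(t)\to0$ and $J_x\le J^*$ for all switching signals.

Write $A_\ell=A-\ell BK$. The *quadratic criterion* asks for $R=R^T>0$ such that
$$M_\ell:=RA_\ell+A_\ell^TR<0\qquad(\ell=\alpha,\beta).\tag{3}$$
It is sufficient for every $N$. Indeed, let $T=(L-\alpha L_N)/(\beta-\alpha)$, so that $0\le T\le I$. Then (2) reads $\dot X=(I-T)XA_\alpha^T+TXA_\beta^T$, and $V=\operatorname{tr}(XRX^T)$ satisfies
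$$\dot V=\operatorname{tr}\big((I-T)XM_\alpha X^T\big)+\operatorname{tr}\big(TXM_\beta X^T\big).\tag{4}$$
Scaling $R$ so that $M_\ell\le-2Q$ gives exponential consensus with $J^*=V(0)$.

Call $K$ a *Riccati gain* if $K=B^TR$, where $R>0$ satisfies the inequality of [1],
$$RA+A^TR-\gamma RBB^TR+2Q\le0,\tag{5}$$
for some $\gamma>0$ and $Q>0$. If $\gamma\le2\alpha$, then (5) implies (3) for every $\beta$.

**Definition 2.** For given $N,\alpha,\beta$, criterion (3) is *exact* for a class of triples $(A,B,K)$ if it holds for every triple in the class that achieves guaranteed-performance consensus.

**Remark 1.** Suppose that each weight is multiplied by a factor that starts at $1$ and grows at the rate $(x_k-x_i)^TK_w(x_k-x_i)$, with or without resets to $1$, as in [1]. If the initial state is scaled by $\epsilon$, these factors are $1+O(\epsilon^2)$ on any finite horizon. Letting $\epsilon\to0$ shows that any bound $J_x\le C\|X(0)\|^2$ for the adaptive protocol also holds for (1). Wherever (3) is exact, it is therefore also necessary for such a bound under adaptation.

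## III. Critical sizes for the quadratic criterion

This section first shows how a large network realizes a failure of (3). It then constructs agents for which a small network cannot do so. The two steps together give the critical sizes.

Call $U\in\mathbb R^{N\times n}$ *universal* if it has rank $n$, satisfies $\mathbf 1^TU=0$, and has the following property: for each symmetric $S$ with $\alpha I_n\le S\le\beta I_n$, some $L\in\mathcal L$ satisfies $LU=US$.

**Lemma 1.** *Suppose that (3) is infeasible and that a universal $N\times n$ matrix exists. If $p=1$ and $n=2$, or if $n=d\ge2$, then (1) does not achieve guaranteed-performance consensus.*

*Proof.* It suffices to find a continuous symmetric $S(t)$ with spectrum in $[\alpha,\beta]$ and a solution $Y(t)\in\mathbb R^{n\times d}$ of
$$\dot Y=YA^T-S(t)Y(BK)^T\tag{6}$$
with $\inf_t\|Y(t)\|>0$. To see this, approximate $S$ on $[0,\tau]$ by a step function, and keep it constant afterwards. For the resulting solution, $X=UY$ solves (2) under a switching signal. The costs from the fixed state $UY(0)$ are then unbounded as $\tau\to\infty$. A solution with fewer than $n$ rows also suffices, since it can be padded with zero rows.

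First suppose that $(A-kBK)q=\lambda q$, where $q\ne0$, $\operatorname{Re}\lambda\ge0$, and $k\in\mathbb C$ satisfies $|k-\bar\ell|\le h$. Let the two rows of $Y(t)$ be the real and imaginary parts of $e^{\lambda t}q^T$. Identify $\mathbb R^2$ with $\mathbb C$, and define
$$S(t)z=\bar\ell z+(k-\bar\ell)e^{2\mathrm j\psi(t)}\bar z,\qquad \psi(t)=t\operatorname{Im}\lambda+\arg(Kq),\tag{7}$$
with any value of the argument if $Kq=0$. Here we take $p=1$. The map $S(t)$ is symmetric, with eigenvalues $\bar\ell\pm|k-\bar\ell|$. It multiplies $YK^T=e^{\lambda t}Kq$ by $k$, so (6) holds. If $k=\alpha$, the same $Y$ works for any $p$ with $S=\alpha I$.

For $p=1$, such a $k$ must exist. Otherwise $A_{\bar\ell}$ is Hurwitz and
$$h\sup_\omega|K(\mathrm j\omega I-A_{\bar\ell})^{-1}B|<1 .$$
By the strict bounded real lemma [11], these two conditions give $R>0$ with
$$RA_{\bar\ell}+A_{\bar\ell}^TR+h(RBB^TR+K^TK)<0 .$$
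Since $\pm(RBK+K^TB^TR)\le RBB^TR+K^TK$, this implies (3), a contradiction.

Now let $n=d\ge2$. By the case $k=\alpha$, we may assume that $A_\alpha$ is Hurwitz. Then $M_\alpha<0$ forces $R>0$, so no symmetric $R$ makes both $M_\alpha$ and $M_\beta$ negative definite. Separating the subspace of pairs $(M_\alpha,M_\beta)$ from the cone of negative definite pairs gives $\Sigma_\alpha,\Sigma_\beta\ge0$, not both zero, such that
$$\Sigma_\alpha A_\alpha^T+\Sigma_\beta A_\beta^T\quad\text{is skew-symmetric.}\tag{8}$$

Write $\Sigma_\alpha+\Sigma_\beta=Y_0^TY_0$, where $Y_0$ has full row rank. Then $\Sigma_\beta=Y_0^TT_0Y_0$ for some $0\le T_0\le I$. Put
$$S_0=\alpha I+(\beta-\alpha)T_0,\qquad Z=Y_0A^T-S_0Y_0(BK)^T .$$
The matrix in (8) equals $Y_0^TZ$. Hence $Z=\Theta Y_0$ with $\Theta=-(Y_0Y_0^T)^{-1}Y_0Z^T$. Since $Y_0^T\Theta Y_0$ is skew-symmetric, so is $\Theta$. Thus $Y=e^{\Theta t}Y_0$ and $S=e^{\Theta t}S_0e^{-\Theta t}$ solve (6), and $\|Y\|$ is a positive constant. ∎

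**Lemma 2.**

(a) *A universal $N\times2$ matrix exists if $\kappa\le\cot^2(\pi/2N)$.*

(b) *For each $n\ge2$ there is a constant $C_n$ such that a universal $N\times n$ matrix exists whenever $N\ge C_n\kappa^{(n-1)/2}$.*

*Proof.* By diagonalization, every admissible $S$ is a convex combination of matrices $\bar\ell I-h\Gamma$ with $\Gamma$ symmetric and orthogonal. Since $\mathcal L$ is convex, it suffices to realize these matrices.

(a) The hypothesis says that $r:=h/\bar\ell\le\cos(\pi/N)$, so $N\ge3$. Let $U$ have rows $(\cos(2\pi i/N),\sin(2\pi i/N))$. The cases $\Gamma=\pm I$ are realized by $\alpha L_N$ and $\beta L_N$. Let $\Gamma$ be a reflection.

Let $W_m$ be the symmetric permutation matrix of $i\mapsto m-i\pmod N$. Then $W_mU=U\Gamma_m$ for a reflection $\Gamma_m$. The reflections form a circle in the plane of traceless symmetric matrices, and the $\Gamma_m$ are the vertices of an inscribed regular $N$-gon. Since $r\le\cos(\pi/N)$, for some $m$ we have
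$$r\Gamma=s_1\Gamma_m+s_2\Gamma_{m+1},\qquad s_1,s_2\ge0,\quad s_1+s_2\le1 .$$
Squaring gives $r^2=s_1^2+s_2^2+2s_1s_2\cos(2\pi/N)$. Set
$$W=s_1W_m+s_2W_{m+1}+(1-s_1-s_2)\mathbf 1\mathbf 1^T/N .$$
This matrix is symmetric and stochastic, and $WU=rU\Gamma$. The product $C=W_mW_{m+1}$ is a cyclic shift by one position. Hence, on $\mathbf 1^\perp$,
$$W^2=(s_1^2+s_2^2)I+s_1s_2(C+C^T)\le r^2I .$$
Therefore $L=\bar\ell(I-W)$ belongs to $\mathcal L$, and $LU=U(\bar\ell I-h\Gamma)$.

(b) For an integer $m\ge2$, let $f(\theta)=\sin(m\theta/2)/\sin(\theta/2)$. The Jackson kernel $F(\cos\theta)=\text{const}\cdot f(\theta)^{2n}$ is a polynomial of degree $n(m-1)$, nonnegative on $[-1,1]$. Normalize it so that $F(\xi^T\zeta)$ has mean $1$ when $\xi$ is a unit vector and $\zeta$ is uniform on the unit sphere of $\mathbb R^n$. By symmetry, $F(\xi^T\zeta)\zeta$ has mean $s\xi$, where
$$0\le1-s=\frac{\int_0^\pi f^{2n}(1-\cos\theta)\sin^{n-2}\theta\,d\theta}{\int_0^\pi f^{2n}\sin^{n-2}\theta\,d\theta}=O_n(m^{-2}).$$
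Indeed, $|f|\le\min(m,\pi/\theta)$ makes the numerator $O_n(m^{n-1})$. The bound $f\ge2m/\pi$ on $(0,\pi/m]$ makes the denominator at least a constant times $m^{n+1}$. We can thus choose $m=O_n(\sqrt\kappa)$ with $hn(1-s)\le\alpha$.

We use the theorem of Bondarenko, Radchenko and Viazovska [10]: for every $N\ge C_n't^{n-1}$, there are $N$ unit vectors in $\mathbb R^n$ over which every polynomial of degree at most $t$ has the same average as over the sphere. Take $t=nm$, and let these vectors $\xi_i^T$ be the rows of $U$. Then $\mathbf 1^TU=0$ and $U^TU=(N/n)I$.

The matrix with entries $W_{ik}=F(\xi_i^T\Gamma\xi_k)/N$ is symmetric and stochastic, and $WU=sU\Gamma$. Define
$$W'=W+\frac{n(1-s)}N\,U\Gamma U^T,\qquad L=\bar\ell L_N-h\big(W'-\mathbf 1\mathbf 1^T/N\big).$$
Then $W'U=U\Gamma$, and $W'$ agrees with $W$ on the orthogonal complement of the range of $U$. So $W'\mathbf 1=\mathbf 1$ and $-I\le W'\le I$. It follows that $\alpha L_N\le L\le\beta L_N$ and $LU=U(\bar\ell I-h\Gamma)$. Finally, for $i\ne k$,
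$$L_{ik}\le\frac{-\alpha+hn(1-s)}N\le0,$$
so $L\in\mathcal L$. ∎

We next construct the agents for the lower bounds. Let $d\ge2$, and split $\mathbb R^d$ orthogonally into $n=\lfloor d/2\rfloor$ planes, together with one axis if $d$ is odd. Denote the plane components of $v$ by $v_1,\dots,v_n$ and its axial coordinate by $v_0$. Define a torus $\mathcal V$ of unit vectors as follows:

- for even $d$, require $\|v_j\|=n^{-1/2}$ for all $j$;
- for odd $d$, require $v_0=\eta$ and $\|v_j\|=4\eta$ for $j\geq 1$, where $\eta=(16n+1)^{-1/2}$.

Let $\Omega$ be the skew-symmetric generator that rotates the planes at rationally independent frequencies and fixes the axis. Scale it so that $\|\Omega v\|=2$ on $\mathcal V$. Choose orthonormal coordinates in which $e_1\in\mathcal V$ and $\Omega e_1=-2e_2$. By Kronecker's theorem, the orbit $\{e^{\Omega^Tt}e_1:t\ge0\}$ is dense in $\mathcal V$.

Put $E=e_1e_1^T$, and define agents with $d-1$ inputs by
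$$B=\frac1{\beta-\alpha}\operatorname{diag}\left(\begin{bmatrix}-1\\1\end{bmatrix},I_{d-2}\right),\qquad K=\operatorname{diag}\big([\,1\ \ 2\,],I_{d-2}\big),$$
$$D=(\beta-\alpha)BK,\qquad A=\Omega+DE+\alpha BK.\tag{9}$$
Then $A_\alpha=\Omega+DE$ and $A_\beta=\Omega-D(I-E)$.

These agents violate (3). Indeed, $A_\alpha(I-E)+A_\beta E=\Omega$, so every symmetric $R$ satisfies
$$\operatorname{tr}(M_\alpha(I-E))+\operatorname{tr}(M_\beta E)=2\operatorname{tr}(R\Omega)=0 .$$

The gain $K$ is nevertheless a Riccati gain. The matrix
$$R_1=(\beta-\alpha)\operatorname{diag}\left(\begin{bmatrix}3&4\\4&6\end{bmatrix},I_{d-2}\right)>0$$
satisfies $B^TR_1=K$. The kernel of $K$ is spanned by $q=2e_1-e_2$, and $q^TR_1Aq=-12(\beta-\alpha)<0$. Hence $R_1A+A^TR_1-\gamma K^TK<0$ for large $\gamma$, by Finsler's lemma.

Set
$$c_d=2(2d)^{-(d-1)/2}\quad(d\text{ even}),\qquad c_d=\tfrac12(512d)^{-(d-1)/2}\quad(d\text{ odd}).$$

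**Lemma 3.** *Let $X\in\mathbb R^{N\times d}$ be nonzero, with $\mathbf 1^TX=0$. Suppose that, for each $v$ in a dense subset of $\mathcal V$, some $L\in\mathcal L$ satisfies*
$$LX=X\big(\alpha I+(\beta-\alpha)vv^T\big).\tag{10}$$
*Then $N\ge c_d\kappa^{(d-1)/2}$. If $d=2$, then also $\kappa\le\cot^2(\pi/2N)$.*

*Proof.* We show that the directions of the rows of $X$ must form a fine net of the sphere, or of a fixed band on it.

Almost every unit vector $\nu$ has $X\nu\ne0$. Fix such a $\nu$, and choose $i$ maximizing $(X\nu)_i$. This maximum is positive, because the entries sum to zero. Let $z^T$ be row $i$ of $X$, normalized to unit length, and let $\delta<\pi/2$ be the angle between $z$ and $\nu$.

Since the weights are nonnegative, $(LX\nu)_i\ge0$. By (10) and continuity,
$$(z^Tv)(\nu^Tv)\ge-\frac{\cos\delta}{\kappa-1}\qquad(v\in\mathcal V).$$
Put $a=(\nu+z)/2$ and $b=(\nu-z)/2$. Then $a\perp b$ and $\|b\|^2=(1-\cos\delta)/2$. The left side above equals $(a^Tv)^2-(b^Tv)^2$, so
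$$(b^Tv)^2\le\frac{\cos\delta}{\kappa-1}\qquad(v\in\mathcal V,\ a^Tv=0).\tag{11}$$

Inequality (11) also holds for every $v\perp a$ in the convex hull of $\mathcal V$. To see this, move each plane component $v_j$ in turn along a chord orthogonal to $a_j$ until it reaches the bounding circle. This preserves $a^Tv$. By convexity, one of the two ends of the chord does not decrease $|b^Tv|$.

Suppose that $b\ne0$. For even $d$, apply (11) to $v=b/(\sqrt n\|b\|)$. This gives
$$\cos\delta\ge\frac{\kappa-1}{\kappa-1+m},\tag{12}$$
with $m=d$.

For odd $d$, consider only the band $|\nu_0|\le\sin15^\circ$. The vector $a$ is within $45^\circ$ of $\nu$, so its angle with the equatorial hyperplane is at most $60^\circ$. Hence $a^\perp$ contains a unit vector within $60^\circ$ of the positive axis. Turn this vector by at most $15^\circ$ toward the nearer of $\pm b$. The result is a unit vector $u\perp a$ that is within $75^\circ$ of the positive axis and within $75^\circ$ of one of $\pm b$.

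Since $\tan75^\circ<4$, the vector $v=\eta u/u_0$ lies in the convex hull of $\mathcal V$. Since $\cos75^\circ>1/4$,
$$(b^Tv)^2\ge\frac{\eta^2\|b\|^2}{16}\ge\frac{\|b\|^2}{128d}.$$
So (12) holds with $m=256d$. For either parity, (12) is trivial if $b=0$.

Let $\delta_0$ be the angle giving equality in (12). We have shown that $N$ caps of radius $\delta_0$ cover almost all of the sphere when $d$ is even, and almost all of the band when $d$ is odd. For $d\ge3$, the density of $\nu_0$ is nonincreasing in $|\nu_0|$. The band therefore has normalized measure at least $\sin15^\circ>1/4$.

A cap has area $\int(1-\|x\|^2)^{-1/2}dx$, taken over the ball $\|x\|\le\sin\delta_0$ in $\mathbb R^{d-1}$. Rescaling this ball to the unit ball bounds the normalized measure of the cap by
$$\tfrac12\sin^{d-1}\delta_0\le\tfrac12(2m/\kappa)^{(d-1)/2}.$$
Comparing measures gives $N\ge c_d\kappa^{(d-1)/2}$.

For $d=2$, covering the circle requires $\delta_0\ge\pi/N$. Hence $(\kappa-1)/(\kappa+1)\le\cos(\pi/N)$, which is equivalent to $\kappa\le\cot^2(\pi/2N)$. ∎

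**Lemma 4.** *Suppose that $N<c_d\kappa^{(d-1)/2}$, or that $d=2$ and $\kappa>\cot^2(\pi/2N)$. Then there are $C,\rho>0$ such that the agents (9) satisfy $\|X(t)\|\le Ce^{-\rho t}\|X(0)\|$ under every switching signal.*

*Proof.* For $R=2I-E$, direct multiplication gives
$$M_\alpha=-2E,\qquad M_\beta=-\operatorname{diag}(0,8,4,\dots,4)\le-2(I-E).$$
Put $g=\|TX-XE\|$. Using (4), $T^2\le T$ and $(I-T)^2\le I-T$, we obtain
$$\dot V\le-2\|(I-T)XE\|^2-2\|TX(I-E)\|^2=-2g^2.\tag{13}$$
Moreover, (2) becomes
$$\dot X=X\Omega^T-(TX-XE)D^T.\tag{14}$$

Let $\phi(X)=\min_{L\in\mathcal L}\|TX-XE\|$. This function is positively homogeneous and $2$-Lipschitz. If $\phi(Xe^{\Omega^Tt})=0$ for all $t\ge0$, then (10) holds for every $v=e^{\Omega^Tt}e_1$. By Lemma 3, no nonzero $X$ with $\mathbf 1^TX=0$ has this property. Compactness of the unit sphere then gives $\tau,c>0$ such that
$$\Big(\int_0^\tau\phi(Xe^{\Omega^Tt})^2dt\Big)^{1/2}\ge c\|X\|\qquad(\mathbf 1^TX=0).\tag{15}$$

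Along any trajectory, put $G^2=\int_0^\tau g^2dt$. By (14),
$$\|X(t)-X(0)e^{\Omega^Tt}\|\le\|D\|\sqrt\tau\,G\qquad(0\le t\le\tau).$$
Since $\phi(X(t))\le g(t)$, inequality (15) yields $c\|X(0)\|\le(1+2\tau\|D\|)G$. By (13), $V(\tau)\le(1-c')V(0)$, where $c'>0$ does not depend on the signal. The function $V$ is nonincreasing, so iteration proves the claim. ∎

The four lemmas yield the two main results.

**Theorem 1.** *Criterion (3) is exact for the class of all single-input agents if and only if*
$$\kappa\le\cot^2\frac{\pi}{2N}.\tag{16}$$
*The same holds for the class of second-order agents with any number of inputs. When (16) fails, exactness is violated by a second-order single-input agent with a Riccati gain.*

*Proof.* Under (16), Lemma 2(a) gives a universal $N\times2$ matrix, and Lemma 1 gives exactness for both classes. If (16) fails, take (9) with $d=2$. This agent has one input and violates (3). By Lemma 4, it achieves guaranteed-performance consensus. ∎

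**Corollary 1.** *Criterion (3) is exact for single-input agents precisely when*
$$N\ge\frac{\pi}{2\arctan(\kappa^{-1/2})}.$$
*This threshold is asymptotic to $\frac\pi2\sqrt\kappa$ as $\kappa\to\infty$.*

**Theorem 2.** *Let $d\ge2$. Criterion (3) is exact for all agents of order $d$ if $N\ge C_d\kappa^{(d-1)/2}$. If $N<c_d\kappa^{(d-1)/2}$, it is not exact, even for agents with $d-1$ inputs and a Riccati gain.*

*Proof.* The first statement follows from Lemmas 1 and 2(b). The second follows from construction (9) and Lemma 4. ∎

**Remark 2.** The bound in (16) is the eigenvalue ratio of the unweighted path on $N$ nodes. Condition (16) also says that the disc with diameter $[\alpha,\beta]$ lies in the sector $|\arg k|\le\pi/2-\pi/N$. By [9], this sector contains the eigenvalues of every *directed* Laplacian on $N$ nodes, although all graphs here are undirected. The exponent $(d-1)/2$ is the one that governs approximation of convex bodies by polytopes [12].

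**Remark 3.** The counterexamples do not depend on the strictness of (3). Replacing $A$ by $A+\varepsilon I$ multiplies all trajectories by $e^{\varepsilon t}$, so exponential consensus persists for $0<\varepsilon<\rho$. The trace sum following (9) becomes $2\varepsilon\operatorname{tr}R>0$, so even the nonstrict version of (3) is infeasible. The size of $\rho$ is not estimated here.

## IV. Extensions to unbounded and adaptive weights

Adaptive weights have no upper bound known in advance. The Riccati inequality (5) allows for this, since it certifies all time-varying weights with $L(t)\ge(\gamma/2)L_N$. The next theorem shows that this connectivity requirement can be arbitrarily excessive at any fixed size.

**Theorem 3.** *For every $N\ge2$ and $\gamma_0>0$, there is a second-order single-input agent, with $A$ Hurwitz and a Riccati gain $K$, that has the following properties.*

(i) *Every solution of (5) with $B^TR=K$ has $\gamma>\gamma_0$.*

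(ii) *Networks of $N$ agents reach consensus exponentially with $J_x\le C\|X(0)\|^2$, uniformly over all symmetric, nonnegative, piecewise continuous weights. This includes the adaptive weights of [1].*

(iii) *For $\alpha=\gamma_0/2$ and some finite $\beta$, all sufficiently large networks (1) fail to achieve guaranteed-performance consensus.*

*Proof.* Start with
$$A_0=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\qquad B=e_1,\qquad K=e_1^T .$$
For $X=[y,z]$, the dynamics are $\dot y=-z-Ly$ and $\dot z=y-z$. Hence
$$\|X(1)\|^2=\|X(0)\|^2-2\epsilon^2,\qquad \epsilon^2:=\int_0^1(y^TLy+\|z\|^2)\,dt.\tag{17}$$

We first show that $y$ moves little when $\epsilon$ is small, however large the weights are. Fix $\eta>\epsilon$. Sort the values $y_i(0)$, and split them into groups at every gap longer than $5\eta$. Each group spans an interval of length at most $5(N-1)\eta$.

As long as every $y_i$ stays within $2\eta$ of the interval of its group, values in different groups differ by at least $\eta$. The total coupling received by an agent from other groups then has magnitude at most $y^TLy/\eta$. Coupling within a group cannot increase its maximum. Up to time $1$, that maximum therefore rises by at most
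$$\int_0^1\big(\|z\|+y^TLy/\eta\big)dt\le\epsilon+\epsilon^2/\eta<2\eta .$$
The minimum is treated in the same way. Thus no agent reaches distance $2\eta$ from the interval of its group during $[0,1]$. Letting $\eta\downarrow\epsilon$ gives
$$\|y(t)-y(0)\|\le5N^{3/2}\epsilon\qquad(0\le t\le1).$$

It follows that $z(t)$ differs from $e^{-t}z(0)+(1-e^{-t})y(0)$ by at most $5N^{3/2}\epsilon$. The functions $e^{-t}$ and $1-e^{-t}$ are linearly independent, so this expression has $L^2[0,1]$ norm at least $c\|X(0)\|$ for an absolute constant $c>0$. The $L^2$ norm of $z$ is at most $\epsilon$. Therefore $c\|X(0)\|\le6N^{3/2}\epsilon$. Iterating (17) gives constants $C$ and $a\in(0,1)$, independent of the weights, such that
$$\|X(t)\|\le Ce^{-2at}\|X(0)\| .$$

Now set $A=\mu(A_0+aI)$ with $\mu a>\gamma_0/2$. The class of weights is invariant under rescaling of time, so
$$\|X(t)\|\le Ce^{-\mu at}\|X(0)\| .$$
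This bound also prevents finite escape of the adaptive weights, and (ii) follows. Taking all weights zero shows that $A$ is Hurwitz.

Since $A+A^T=2\mu\operatorname{diag}(a,a-1)$, the matrix $R=I$ solves (5) for any $\gamma>2\mu a$ and a suitable $Q$. So $K$ is a Riccati gain. Conversely, $B^TR=K$ forces $R=\operatorname{diag}(1,r)$. The first diagonal entry of (5) then gives $\gamma>2\mu a>\gamma_0$, which proves (i).

Finally, $A-kBK$ has the eigenvalue $\mathrm j\omega$ when
$$k=\mu a-\mathrm j\omega-\frac{\mu^2}{\mathrm j\omega+\mu(1-a)} .$$
For large $\omega$, we have $\operatorname{Re}k>\alpha$. Then $k$ lies in the disc with diameter $[\alpha,\beta]$ for some $\beta$. Construction (7) in the proof of Lemma 1, together with Lemma 2(a), gives (iii). ∎

## V. Numerical examples

Both examples are direct evaluations of the results above.

**Example 1 (Single-input case).** Let $\alpha=1$ and $\beta=16$. Construction (9) gives
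$$A=\frac1{15}\begin{bmatrix}-16&28\\-14&2\end{bmatrix},\qquad B=\frac1{15}\begin{bmatrix}-1\\1\end{bmatrix},\qquad K=[\,1\ \ 2\,].$$
With $\theta=(\ell-1)/15$, the matrix $A_\ell$ has trace $-1-\theta$ and determinant $2+6\theta$. Every fixed topology in $\mathcal L$ therefore gives consensus. For switching topologies, note that
$$\cot^2(\pi/12)\approx13.93<16<19.20\approx\cot^2(\pi/14).$$
Guaranteed-performance consensus thus holds for $N\le6$ and fails for every $N\ge7$.

Now replace $A$ by $A+\varepsilon I$ with small $\varepsilon>0$. Six agents still reach consensus exponentially under every switching signal. However, (6) has the solution $Y=e^{\varepsilon t}e^{\Omega^Tt}$ for the $\pi$-periodic matrix $S=I+15e^{\Omega^Tt}Ee^{\Omega t}$. Its Floquet multiplier is $e^{\varepsilon\pi}>1$, and a multiplier outside the unit circle persists under fine periodic step approximations of $S$. By Lemma 2(a), seven agents can therefore diverge exponentially under periodic switching among finitely many graphs.

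**Example 2 (Multi-input case).** Let $\kappa=1000$. By Corollary 1, criterion (3) is exact for single-input agents of every order once $N\ge50$. In contrast, the tenth-order agents (9) violate (3), yet they achieve guaranteed-performance consensus for every
$$N<2\cdot50^{9/2}\approx8.8\times10^7 .$$

## VI. Conclusions

For a given gain and arbitrarily fast switching among weighted undirected graphs, the quadratic criterion is exact for single-input agents precisely when $\kappa\le\cot^2(\pi/2N)$. For multi-input agents of fixed order $d$, it becomes exact at a size of order $\kappa^{(d-1)/2}$. Above these sizes, no criterion using only the eigenvalue interval can certify more gains. Below them, the nonnegativity of the weights allows consensus that the quadratic criterion misses. With unbounded weights, the Riccati inequality is conservative at every finite size.

The constants $c_d$ and $C_d$ do not match. Their true dependence on $d$, and the thresholds for unweighted graphs or a prescribed dwell time, are left for further work.

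## References

[1] J. Xi, C. Wang, H. Liu, and L. Wang, "Completely distributed guaranteed-performance consensualization for high-order multiagent systems with switching topologies," arXiv:1806.09770, 2018.

[2] J. Xi, Z. Fan, H. Liu, and T. Zheng, "Guaranteed-cost consensus for multiagent networks with Lipschitz nonlinear dynamics and switching topologies," arXiv:1802.07916, 2018.

[3] Z. Li, X. Liu, W. Ren, and L. Xie, "Distributed consensus of linear multi-agent systems with adaptive dynamic protocols," arXiv:1109.3838, 2011.

[4] W. P. Dayawansa and C. F. Martin, "A converse Lyapunov theorem for a class of dynamical systems which undergo switching," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[5] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

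[7] G. Meinsma, T. Iwasaki, and M. Fu, "When is (D,G)-scaling both necessary and sufficient," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," arXiv:2203.05963, 2022.

[9] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[10] A. Bondarenko, D. Radchenko, and M. Viazovska, "Optimal asymptotic bounds for spherical designs," *Ann. of Math.*, vol. 178, 2013.

[11] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[12] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.
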